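# DANTZIG'S RULE FOR LP KNAPSACKS WITH UNIT GUB CONSTRAINTS: STRONGLY POLYNOMIAL WITH ONE ROW, EXPONENTIAL WITH TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dual simplex method solves the linear programming (LP) knapsack problem with generalized upper bound (GUB) constraints in a linear number of pivots. We ask how the primal simplex method behaves on the same problem. Suppose there are $n$ variables, one knapsack row, and $m$ disjoint GUB sets that each sum to one, with $u$ variables outside these sets. We prove that Dantzig's rule stops after $O((u+1)mn^2\log n)$ pivots, for all real data, all feasible starting bases and all ways of breaking ties. Three constructions mark the limits of this result. Dantzig's rule can take exponentially many pivots with two rows and variables bounded between 0 and 1. It can also do so with one row if the upper bounds are arbitrary. Bland's rule can take exponentially many pivots on the LP relaxation of the ordinary 0-1 knapsack problem.

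## 1. INTRODUCTION

The LP/GUB knapsack problem is the basic relaxation of multiple choice integer programming, and its solution by special methods is well understood. Glover and Klingman [8] showed that the dual simplex method never has a choice of outgoing variable on this problem, and that it crosses each GUB set in one direction. It therefore needs only $O(n)$ pivots. Dyer [5] and Zemel [13] later obtained linear time algorithms that do not pivot at all.

These results leave open what the *primal* simplex method does. There can be exponentially many primal feasible bases, the knapsack multiplier can move in both directions, and a variable can enter repeatedly. The classical bad examples for Dantzig's rule (Klee and Minty [10]) and Bland's rule (Avis and Chvátal [2]) use a growing number of coupling rows. It is natural to ask how many such rows are needed for exponential behavior, and whether one is enough.

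Two lines of earlier work come closest. The first begins with Ye's analysis of Dantzig's rule for Markov decision problems with a fixed discount [12], which Kitahara and Mizuno [9] extended to general linear programs. Their bound grows with the ratio of the largest to the smallest positive value of a basic variable. For knapsacks this ratio can be arbitrarily large, even when $n$ is fixed.

The second concerns shortest pivot sequences. Blanchard, De Loera and Louveaux [4] show that monotone paths of length at most $n$ exist on $2\times n$ transportation polytopes, which are the feasible regions of ordinary equality knapsacks. Black and Steiner [3] show that finding a shortest pivot sequence is NP-hard already for fractional knapsack polytopes. Neither result bounds the path that a standard rule takes. We know of no earlier polynomial bound for Dantzig's rule even on the ordinary LP knapsack.

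We show that, with GUB sets summing to one, Dantzig's rule is strongly polynomial for one knapsack row (Theorem 3) and exponential in the worst case for two (Theorem 4). The main step in the upper bound is that, although a single pivot may accomplish arbitrarily little, $2n+1$ consecutive pivots cannot. We then show that the one row result fails if the rule is changed to Bland's (Theorem 5) or if the GUB right hand sides are arbitrary (Corollary 2). These are results about the simplex method, and the algorithms of [5, 13] remain the faster way to solve the problem.

## 2. PROBLEM NOTATION

We take the problem in the generality of [8]:

$$\text{Minimize}\quad z=\sum_{j\in N}c_jx_j \tag{1}$$

$$\text{subject to}\quad \sum_{j\in N}a_jx_j=a_0 \tag{2}$$

$$\sum_{j\in J_k}x_j=1,\qquad k=1,\dots,m \tag{3}$$

$$x_j\ge 0,\qquad j\in N=\{1,\dots,n\}. \tag{4}$$

Here $m\ge1$, the sets $J_k$ are disjoint, $J$ is their union, and $u=|N-J|$. The coefficients are arbitrary real numbers, except that $a_j\ne0$ for $j\in N-J$. A single slack or artificial variable corresponds to $u=1$.

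Let $z_J$ be the optimal value when the variables in $N-J$ are fixed at zero, with $z_J=+\infty$ if this restricted problem is infeasible. Put $f_j(\lambda)=c_j-\lambda a_j$. We will often use the fact that

$$a_j>a_i \quad\text{implies that}\quad f_j(\lambda)-f_i(\lambda)\ \text{ is strictly decreasing in }\lambda. \tag{5}$$

A *selection* $P$ consists of one index from each $J_k$. Write

$$a(P)=\sum_{j\in P}a_j-a_0,\qquad c(P)=\sum_{j\in P}c_j .$$

For $j\in J_k$ let $w_P(j)=a_j-a_i$, where $i$ is the element of $P$ in $J_k$. For $j\in N-J$ let $w_P(j)=a_j$.

**Forms of a feasible basis**

A basis has $m+1$ variables, including at least one from each $J_k$. As in [8], there are two cases.

*Case 1.* The basis consists of a selection $P$ and an index $p\in N-J$. Its *slope* is $\lambda=c_p/a_p$. If $a_p>0$, we write $L=P$ and leave $R$ undefined. If $a_p<0$, we write $R=P$ and leave $L$ undefined.

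*Case 2.* One set, the *split set*, has two basic indexes $l$ and $r$, with $a_l<a_r$. The slope is $\lambda=(c_r-c_l)/(a_r-a_l)$. The basis contains two selections, $L$ containing $l$ and $R$ containing $r$.

In both cases, for those of $L$ and $R$ that are defined, feasibility means $a(L)\le0$ and $a(R)\ge0$, and

$$z=c(L)-\lambda a(L),\qquad z=c(R)-\lambda a(R). \tag{6}$$

A Case 2 basis is thus a segment in the $(a,c)$ plane that meets the vertical axis at height $z$. For $m=1$ this is the picture used by Gärtner et al. [7] to study random pivoting.

The reduced cost of $j\in J_k$ is $f_j(\lambda)-f_i(\lambda)$, for any basic $i\in J_k$. The reduced cost of $j\in N-J$ is $f_j(\lambda)$. *Dantzig's rule* enters a variable with the most negative reduced cost, and we denote that reduced cost by $-\Delta$. If the entering variable takes the value $\theta$, then $z$ decreases by $\theta\Delta$. Ties for the entering and leaving variables may be broken arbitrarily.

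**Remark 1.** Under Dantzig's rule:

(a) an entering index $j\in J_k$ minimizes $f_i(\lambda)$ over $i\in J_k$;

(b) if $z_J$ is finite, then $\Delta\ge(z-z_J)/m$.

Part (a) is immediate. For (b), evaluate the current objective row at an optimal solution of the restricted problem, whose variables sum to $m$. This inequality is also the starting point of [9, 12].

**Remark 2.** Every pivot, with entering index $j$, is of one of three types.

(a) A *shift*. The index $j$ replaces the only basic index of its GUB set. Then $\theta=1$ and $\lambda$ is unchanged.

(b) A *turn about $L$*. The new basis is $L\cup\{j\}$, and $L$ is unchanged. With $s=|a(L)|$ and $w=w_L(j)$, we have $w>0$ and $\theta=s/w$, and $\lambda$ decreases by $\Delta/w$.

(c) A *turn about $R$*. The new basis is $R\cup\{j\}$, and $R$ is unchanged. With $s=|a(R)|$ and $w=-w_R(j)$, we have $w>0$ and $\theta=s/w$, and $\lambda$ increases by $\Delta/w$.

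In particular, every turn satisfies

$$\text{decrease in }z\;=\;s\cdot|\text{change in }\lambda|. \tag{7}$$

*Proof.* If the only basic index of a GUB set leaves, then $j$ belongs to that set, and we have (a).

Suppose that $r$ leaves, or that $p$ leaves with $a_p>0$. Raising $x_j$ lowers this variable at the rate $w_L(j)/(a_r-a_l)$ or $w_L(j)/a_p$, respectively. The rate must be positive, even in a degenerate pivot, so $w>0$. Equation (2) gives $\theta=s/w$, and setting the new reduced cost of $j$ to zero gives the slope $\lambda-\Delta/w$. This is (b). The remaining possibilities give (c) by symmetry. ∎

## 3. PROPERTIES OF CONSECUTIVE PRIMAL PIVOTS

By Remark 1, a pivot with $\theta\ge1/3$ removes a fraction at least $1/(3m)$ of the gap $z-z_J$. The difficulty lies with turns in which $\theta$ is small. The next theorem shows that a sequence of unproductive turns confines the slope and soon runs out of variables.

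**Theorem 1.** If $2n+1$ consecutive pivots of Dantzig's rule end at a basis with $\gamma=z-z_J>0$, then together they decrease $z$ by at least $\gamma/(3m)$.

*Proof.* Consider consecutive pivots that end with gap $\gamma>0$ and decrease $z$ by less than $\gamma/(3m)$ in total. We show that there are at most $2n$ of them.

Each has $\Delta\ge\gamma/m$, and hence $\theta<1/3$. All are therefore turns. Divide them into maximal blocks $B_1,\dots,B_e$, each consisting only of turns about $L$ or only of turns about $R$. The quantity $s$ has a constant value $s_i$ within $B_i$. Let $w_i$ be the value of $w$ at the last pivot of $B_i$.

We first count the blocks. For $i<e$, block $B_{i+1}$ turns about the selection created by the last pivot of $B_i$. That pivot must therefore enter a variable of $J$, and $w_i=s_i+s_{i+1}$. Since $s_i<w_i/3$,

$$s_{i+1}>\tfrac23w_i>2s_i\qquad(i<e). \tag{8}$$

For $i+1<e$ it follows that $w_{i+1}>3s_{i+1}>2w_i$. Thus each of $w_1,\dots,w_{e-1}$ exceeds the sum of its predecessors.

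Each of these numbers is the distance between two coefficients $a_j$ in one GUB set. Join the two indexes by an edge. The resulting graph has no cycle, because the longest edge of a cycle would violate the triangle inequality. Its components lie within GUB sets, so it has at most $n-m$ edges. Hence $e\le n-m+1\le n$.

We next show that the last pivot of a block is never undone. For $i<e$, inequality (8) shows that the last pivot of $B_i$ changes the slope by

$$\frac{\Delta}{w_i}>\frac{2\gamma}{3ms_{i+1}}.$$

All later turns have $s\ge s_{i+1}$. By (7), their absolute changes of slope add up to less than $\gamma/(3ms_{i+1})$. The slope therefore stays strictly on one side of the value it had just before the last pivot of $B_i$.

Now let $j$ enter at a pivot that is not the last of its block. By symmetry, suppose it is a turn about $L$, and let $\lambda'$ be the slope it produces. The rest of the block strictly decreases the slope. By the preceding paragraph, every subsequent slope $\lambda$ in the sequence is then less than $\lambda'$.

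If $j\in N-J$, then $a_j>0$ and $f_j(\lambda')=0$, so $f_j(\lambda)>0$ and $j$ cannot enter again. If $j\in J_k$, let $h$ be the element of $L$ in $J_k$ when $j$ entered. Then $a_j>a_h$ and $f_j(\lambda')=f_h(\lambda')$. By (5), $f_j(\lambda)>f_h(\lambda)$, and Remark 1(a) again prevents $j$ from entering.

Thus at most $n$ pivots are not last in their blocks, and the total is at most $n+e\le2n$. ∎

Since $(1+1/(3m))^{3m}\ge2$, Theorem 1 has the following consequence for every integer $i$:

$$\text{at most }3m(2n+1)\text{ bases of the run have }z-z_J\in[2^i,2^{i+1}). \tag{9}$$

## 4. THE PIVOT BOUND FOR DANTZIG'S RULE

The number of intervals in (9) between the first and last positive gaps depends on the data. To remove this dependence, we show that (9) is needed for only a few intervals. Elsewhere the primal method crosses the GUB sets in one direction, much as the dual method does in [8].

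Suppose for now that $z_J$ is finite. Subtract from (1) the multiples of (2) and (3) given by an optimal dual solution of the restricted problem. This changes no reduced cost and no pivot, and allows us to assume

$$z_J=0,\qquad c_j\ge0\quad(j\in J). \tag{10}$$

Call an interval $[2^i,2^{i+1})$ *marked* if either

(i) it meets $[c_j,m^2c_j]$ for some $j\in J$ with $c_j>0$, or

(ii) it contains the objective value of a Case 1 basis.

A *free range* is a maximal union of consecutive unmarked intervals.

**Remark 3.** The number of marked intervals is $O((u+1)n\log n)$.

*Proof.* Condition (i) marks at most $n(2\log_2m+2)$ intervals. For (ii) we use a lemma of Goemans, reported by Radzik [11], and include a short proof of the case needed.

Fix $p\in N-J$ and put $\lambda=c_p/a_p$. By (6), the value of any basis containing $p$ is a 0-1 combination of the $n+1$ numbers $\lambda a_0,f_1(\lambda),\dots,f_n(\lambda)$. Suppose $q$ such values are positive and each is at least twice the next. Their $2^q$ subset sums are distinct. Each sum is a combination of the same $n+1$ numbers with coefficients in $\{0,\dots,q\}$. Hence $2^q\le(q+1)^{n+1}$, and $q=O(n\log n)$.

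Taking a value from every second interval marked on account of $p$ shows that there are $O(n\log n)$ such intervals. ∎

**Theorem 2.** Dantzig's rule makes at most $2n$ pivots between bases whose values lie in a given free range $F$.

*Proof.* These bases are consecutive in the run, and all belong to Case 2. Call a selection $P$ *low* if $c(P)\le z$ for some $z\in F$. We claim that

$$c(P)<z/m\qquad\text{for every low }P\text{ and every }z\in F. \tag{11}$$

Let $c_j$ be the largest cost in $P$. The claim is clear if $c_j=0$. Otherwise $[c_j,m^2c_j]$ is disjoint from $F$, and its left end is at most some point of $F$. It therefore lies entirely below $F$, which gives $c(P)\le mc_j<z/m$.

The value of a Case 2 basis is a convex combination of $c(L)$ and $c(R)$, so one of these selections is low. Negating (2) if necessary, suppose that $L$ is low at the first basis in $F$.

Consider a pivot within $F$ from a basis with $L$ low. By (6) and (11), $\lambda>0$. The entering index $j$ lies in $J$. If $i$ is the element of $L$ in the same set, then

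$$(c_i-c_j)+\lambda(a_j-a_i)=\Delta\ge z/m>c(L)\ge c_i-c_j .$$

Consequently

$$a_j>a_i. \tag{12}$$

A turn about $L$ leaves $L$ unchanged. A shift replaces $i$ by $j$ in $L$. A turn about $R$ requires $w_R(j)<0$, which is compatible with (12) only if $j$ is in the split set. It too replaces $i$ by $j$ in $L$. In the last two cases the slope does not decrease, so it remains positive and the new $L$ is low by (6).

By induction, $L$ is low and (12) holds throughout $F$. Every shift or turn about $R$ increases the coefficient of one element of $L$, so there are at most $n-m$ such pivots. It remains to show that no index enters twice by a turn about $L$.

Let $j$ enter by such a turn, from a basis of slope $\lambda_1$. Until the next turn about $L$, the split set is unchanged and $r=j$. Whatever the current $l$ may be, Remark 1(a) gives $f_j(\lambda_1)\le f_l(\lambda_1)$, and so the current slope is at most $\lambda_1$ by (5). Applying this to successive turns about $L$, we see that after any such turn the slope never exceeds the value from which the turn was made.

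Suppose the next turn about $L$, which removes $j$, is made from slope $\lambda_2$. At that moment the element $l$ of $L$ in the set containing $j$ satisfies $f_l(\lambda_2)=f_j(\lambda_2)$. Any index that enters later from this set has a larger coefficient than the current element of $L$, by (12), and a smaller $f$ value at a slope no greater than $\lambda_2$. By (5), it also has a smaller $f$ value at $\lambda_2$.

Inductively, every such index has an $f$ value at $\lambda_2$ strictly below $f_j(\lambda_2)$. Hence $j$ does not enter again. There are thus at most $n$ turns about $L$, which completes the proof. ∎

We can now count all the bases of a run, in three consecutive groups.

*Bases with $z>z_J$.* If there are $M$ marked intervals, there are at most $M+1$ free ranges. By (9) and Theorem 2, this group has at most $3m(2n+1)M+(2n+1)(M+1)$ bases.

*Bases with $z=z_J$.* The pivots between them are turns with $s=0$. After such a turn about $L$, either $R$ is undefined or $a(R)>0$, and symmetrically for a turn about $R$. All these turns are therefore about the same selection. The slope is strictly monotone and is determined by the last index to enter, so there are at most $n$ of them.

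*Bases with $z<z_J$.* This group is the whole run if $z_J=+\infty$. All its bases belong to Case 1. A turn between two of them replaces $p$ by another index of $N-J$ whose coefficient has the same sign. The slope is therefore monotone and takes at most $u$ values. By Remark 1(a), each GUB set has at most one shift at each slope. This gives at most $u(m+1)$ bases.

Combining these counts with Remark 3, we obtain the main result.

**Theorem 3.** From any feasible basis of (1)-(4), and with any resolution of ties, the primal simplex method with Dantzig's rule reaches an optimal basis or detects unboundedness within

$$O\big((u+1)\,mn^2\log n\big)$$

pivots.

In particular, no anticycling device is needed. When $N=J$, or when $N-J$ is a single slack variable, the bound is $O(mn^2\log n)$.

## 5. PROBLEMS WITH TWO KNAPSACK ROWS

A bound $0\le x_j\le1$ is a GUB set consisting of $x_j$ and its slack. For such problems we use the equivalent language of the bounded variable simplex method. A nonbasic variable is *eligible* if it is at 0 with negative reduced cost or at 1 with positive reduced cost. Dantzig's rule enters an eligible variable whose reduced cost has the largest absolute value.

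We construct a problem

$$\text{Minimize } cx\quad\text{subject to}\quad Ax=b,\quad 0\le x_j\le1\ \text{ for all } j, \tag{13}$$

in which $A$ has two rows and Dantzig's rule runs a binary counter with $t$ bits. Counters are a familiar source of lower bounds (see [6]), as is the scaling of variables to impose priorities on Dantzig's rule [1, 10]. Here the variables that store the bits cannot be rescaled, since they must travel between 0 and 1. They will instead be selected by nearly singular bases.

Fix $t\ge1$. The parameter $\varepsilon>0$ will be sufficiently small, and all limits and terms $O(\varepsilon)$ refer to $\varepsilon\to0$ with $t$ fixed.

**Items.** For $j=1,\dots,2t$, item $x_j$ has cost $-10^j$ and column

$$A_j=\big(1-\varepsilon10^{-j},\ -1+\varepsilon10^{4\lceil j/2\rceil}\big).$$

Bit $k$ is 0, 1 or *open* according as $(x_{2k-1},x_{2k})$ is $(1,0)$, $(0,1)$ or $(1,1)$. The right hand side is

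$$b=(1,\varepsilon)+\sum_{k=1}^tA_{2k-1}.$$

**Controls.** There are $6t$ further variables, arranged in pairs called *stations*. Each station has an outer and an inner variable. Stations $U_1,\dots,U_t$ form side 1, and $V_1,\dots,V_{2t}$ form side 2.

| Station | Outer column | Outer cost | Inner column | Inner cost |
|---|---|---|---|---|
| $U_k$ | $(1,0)$ | $-2\cdot10^{2k-1}$ | $(1,\varepsilon10^{4k+1})$ | $-3\cdot10^{2k-1}$ |
| $V_j$, $j$ odd | $(0,1)$ | $3\cdot10^j$ | $(2\varepsilon10^{-j},1)$ | $2\cdot10^j$ |
| $V_j$, $j$ even | $(0,1)$ | $-10^j$ | $(2\varepsilon10^{-j},1)$ | $-2\cdot10^j$ |

List the controls in the following order of stations, with each outer variable just before its inner partner:

$$U_1,\quad V_{2t-1},V_{2t-3},\dots,V_1,\quad V_2,U_2,V_4,U_3,\dots,U_t,V_{2t}. \tag{14}$$

On either side, the tabulated costs strictly decrease along this list.

Put $W=10^{2t+1}$. To form (13), multiply the column and cost of the $h$-th control from the end of (14) by $W^h$. This multiplies its reduced cost by $W^h$. We calculate with the unscaled controls and restore these factors when choosing the entering variable. Adding the two rows shows that the unscaled controls sum to at most $1+O(\varepsilon)$, so their upper bounds are never reached.

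**States.** We say that the method is in *state* $S$ if the two variables of station $S$ are basic and the items are set as follows.

- In state $U_k$, every bit is 0 or 1, and bits $1,\dots,k-1$ are 0.
- In states $V_{2k-1}$ and $V_{2k}$, bit $k$ is open, bits $1,\dots,k-1$ are 0, and the others are 0 or 1.

Let $D$ be the sum of $9\cdot10^{-2i}$ over the bits $i$ that equal 1. The *residual* $b-\sum_{j=1}^{2t}A_jx_j$, which the controls must supply, is

$$(1-\varepsilon D,\ \varepsilon)\quad\text{in state }U_k,$$

$$\big(\varepsilon(10^{-2k}-D),\ 1+O(\varepsilon)\big)\quad\text{in states }V_{2k-1},V_{2k}.$$

In the second formula, $0\le D<10^{-2k}/11$. Comparison with the table gives the following fact:

$$\text{in state }S,\text{ the residual is interior to the cone spanned by the columns of }S. \tag{15}$$

Every state is therefore a nondegenerate feasible basis.

**Remark 4.** In state $U_k$, Dantzig's rule enters the item of bit $k$ that is at 0. In state $V_j$, it enters $x_j$, which is at 1.

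*Proof.* In state $U_k$, the simplex multipliers are $\pi_1=-2\cdot10^{2k-1}$ and $\pi_2=-10^{-2k-2}/\varepsilon$. Controls on side 1 have bounded reduced costs, and those on side 2 have reduced costs tending to $+\infty$. An item $j$ belonging to bit $i$ has reduced cost

$$(\pi_2-\pi_1)-\varphi_j+O(\varepsilon),\qquad \varphi_j=10^j-10^{4i-2k-2}.$$

This tends to $-\infty$, so the rule selects among the items at 0 according to $\varphi_j$. We have $\varphi_j\ge9\cdot10^{2k-2}$ if $i=k$, $\varphi_j<10^{2k-2}$ if $i<k$, and $\varphi_j\le0$ if $i>k$. This proves the first assertion.

In state $V_j$, we have $\pi_1=-10^{2j}/(2\varepsilon)$, and $\pi_2$ is the outer cost. Again the reduced costs of controls are bounded or tend to $+\infty$. Item $i$ has reduced cost

$$(\pi_2-\pi_1)-\big(10^i+\tfrac12\,10^{2j-i}\big)+O(\varepsilon).$$

This tends to $+\infty$, so the items at 1 are eligible. The second parenthesis equals $1.5\cdot10^j$ when $i=j$ and exceeds $5\cdot10^j$ otherwise. ∎

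**Remark 5.** In each row of the following table, three nondegenerate pivots lead from state $S$ to state $S'$. The last column is used in the proof.

| $S$ | Change of item | $S'$ | $H$ |
|---|---|---|---|
| $U_k$, with bit $k$ equal to 0 | $x_{2k}$ rises to 1 | $V_{2k-1}$ | $7\cdot10^{2k-1}$ |
| $U_k$, with bit $k$ equal to 1 | $x_{2k-1}$ rises to 1 | $V_{2k}$ | $-2\cdot10^{2k-1}$ |
| $V_{2k-1}$ | $x_{2k-1}$ falls to 0 | $U_1$ | $10^{2k-1}$ |
| $V_{2k}$, with $k<t$ | $x_{2k}$ falls to 0 | $U_{k+1}$ | $-3\cdot10^{2k}$ |

*Proof.* In every row, the stated change produces a setting of the items that is allowed in state $S'$.

*First pivot.* The indicated item $x_j$ enters, by Remark 4. It moves the residual toward the inner ray of $S$, which is reached after a positive step of size $O(\varepsilon)$. The outer variable of $S$ leaves.

*Second pivot.* The basis now consists of $x_j$ and the inner variable of $S$. Its matrix is nonsingular in the limit. The limiting multiplier on the side of $S$ is the inner cost of $S$. Since $\pi_1-\pi_2\to-10^j$, the other multiplier tends to the number $H$ in the table.

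The limiting reduced cost of an unscaled control is its cost minus the multiplier of its side. No control on the side of $S'$ has cost $H$. The eligible controls are therefore

- those on the side of $S$ that follow $S$ in (14), and
- those on the side of $S'$ that cost less than $H$.

By the tabulated costs, the second group begins with the outer variable of $S'$. This variable also precedes the whole first group. Indeed, $V_{2k-1}$ and $V_{2k}$ precede $U_{k+1}$, $U_1$ precedes every other station, and $U_{k+1}$ precedes $V_{2k+2}$.

All limiting unscaled reduced costs, including those of items, are less than $W$ in absolute value. Those of nonbasic controls are nonzero integers. The factors $W^h$ therefore make Dantzig's rule choose the first eligible control in (14), which is the outer variable of $S'$.

As this variable increases, $x_j$ moves toward its opposite bound. At that bound the residual is interior to the cone of $S'$, by (15). That cone is contained in the cone spanned by the outer column of $S'$ and the inner column of $S$. Both controls are thus positive when $x_j$ reaches its bound, and $x_j$ leaves.

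*Third pivot.* The limiting multipliers are now the inner cost of $S$ and the outer cost of $S'$. The same comparison selects the inner variable of $S'$. By (15), the inner variable of $S$ leaves after a positive step, and state $S'$ is reached. ∎

Start in state $U_1$ with all bits 0. By Remark 5, six pivots from state $U_k$ either change bit $k$ from 0 to 1 and return to $U_1$, or (for $k<t$) change it from 1 to 0 and proceed to $U_{k+1}$. This is binary addition with carry. The method performs all $2^t-1$ additions that lead from 0 to $2^t-1$.

Each comparison in these pivots is the sign of a polynomial in $\varepsilon$ of bounded degree, whose rational coefficients have $O(t^2)$ digits. By Cauchy's bound on nonzero roots, $\varepsilon=10^{-Ct^2}$ is small enough for some absolute constant $C$. We have proved the following.

**Theorem 4.** For every $t\ge1$ there is a problem (13) with two rows, $8t$ variables and rational coefficients of $O(t^2)$ digits, together with a feasible basis, from which Dantzig's rule makes at least $6(2^t-1)$ pivots. These pivots are nondegenerate and involve no ties.

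## 6. THE ORDINARY KNAPSACK PROBLEM

We return to one row, and to the problem

$$\text{Maximize }\sum_{j=1}^m\rho_ja_jx_j\quad\text{subject to}\quad\sum_{j=1}^m a_jx_j\le b,\quad0\le x_j\le1, \tag{16}$$

where item $j$ has size $a_j>0$ and profit ratio $\rho_j$. Adding slacks gives $n=2m+1$ and $u=1$ in Theorem 3. A move of an item from one bound to the other is a pivot of the GUB form, and we count it as one.

**Corollary 1.** Dantzig's rule solves (16) from any feasible basis in $O(m^3\log m)$ pivots.

One might suspect that (16) is too simple for any rule to behave badly. *Bland's rule*, which enters the eligible item of least index, shows otherwise.

**Theorem 5.** For every $k\ge0$ there is a problem (16) with $3k+1$ items and positive integer data of $O(k+1)$ digits on which Bland's rule, started at $x=0$, makes at least $2^k$ nondegenerate pivots.

*Proof.* We work with the contents $y_j=a_jx_j$ and regard the knapsack slack as a variable of ratio 0. In the bounded variable form one variable is basic. Let its ratio be $\lambda$. An item is eligible if it is empty with $\rho_j>\lambda$, or full with $\rho_j<\lambda$. All sizes will be even and $b$ will be odd, which excludes degeneracy.

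Let $\Pi$ be a list of items that have the lowest indexes, with total size $A$, and let $\mu$ be odd with $0<\mu<A$. A *filling run* starts with $\Pi$ empty and with a basic variable outside $\Pi$ whose value is $\mu$ and whose ratio is below all ratios in $\Pi$. It continues as long as an item of $\Pi$ is eligible.

No outside variable enters during the run, so its length depends only on $\Pi$ and $\mu$. Since $\mu<A$, the initial basic variable eventually leaves at 0. The run ends with total content $\mu$ in $\Pi$ and with an item of $\Pi$ basic.

Let $\bar\Pi$ be $\Pi$ with its ratios negated. An *emptying run* starts with $\bar\Pi$ full and with an outside basic item whose unused capacity is $\mu$ and whose ratio is above all ratios in $\bar\Pi$. Interchanging content and unused capacity shows that it has the same length as the filling run. It ends with the outside item full, an item of $\bar\Pi$ basic, and total unused capacity $\mu$ in $\bar\Pi$.

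Let $\Pi_0$ be one item of size 2 and ratio 0, and let $\mu_0=1$. Given $\Pi_k$, of total size $A_k$, let $\Pi_{k+1}$ consist of $\bar\Pi_k$ followed by three items $X,Y,Z$. Each has size $A_k$, and their ratios are $-(k+1)$, $k+1$ and $k+1$. Put $\mu_{k+1}=3A_k-\mu_k$. Then $A_k=2\cdot4^k$, the number $\mu_k$ is odd with $0<\mu_k<A_k$, and the ratios in $\Pi_k$ lie in $[-k,k]$.

Let $T_k$ be the length of the filling run for $\Pi_k$ and $\mu_k$. The filling run for $\Pi_{k+1}$ begins as follows.

1. The items of $\bar\Pi_k$ are filled, and then $X$ is filled. The remaining $A_k-\mu_k$ units go into $Y$, which becomes basic with unused capacity $\mu_k$.

2. An emptying run on $\bar\Pi_k$ takes $T_k$ pivots and leaves $Y$ full.

3. The first eligible item is now $X$. It enters, fills the basic item, and becomes basic itself. The empty items of $\bar\Pi_k$ are then filled in order. This takes $\mu_k<A_k$ units in all, so $X$ remains basic with content $A_k-\mu_k$.

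4. The first eligible item is now $Z$. It empties $X$ and becomes basic with unused capacity $\mu_k$.

5. A second emptying run on $\bar\Pi_k$ takes $T_k$ pivots.

Hence $T_{k+1}\ge2T_k$, and $T_0=1$. Finally, add $k+1$ to every ratio of $\Pi_k$ and put $b=\mu_k$. All ratios are now positive, so the start at $x=0$ begins a filling run. ∎

The usual scaling device [1] transfers this example to Dantzig's rule. Substitute $y_j=K^{-j}\xi_j$ with $K=2k+2$. An eligible $\xi_j$ has reduced cost of absolute value $K^{-j}|\rho_j-\lambda|$, where $1\le|\rho_j-\lambda|\le2k+1$. The knapsack slack is never eligible. Dantzig's rule therefore makes the same choices as Bland's.

**Corollary 2.** With one knapsack row and arbitrary bounds $0\le\xi_j\le d_j$, Dantzig's rule can take $2^k$ or more pivots on $3k+1$ items, starting at the origin. Thus Theorem 3 fails if the right hand sides of (3) are arbitrary positive numbers.

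Corollaries 1 and 2 concern the same linear programs written in different units. Dividing each variable by its upper bound changes the worst case of Dantzig's rule on these problems from exponential to strongly polynomial. By Theorem 4, that normalization no longer suffices when a second row is present.

We do not claim that the polynomial in Theorem 3 is best possible. Its proof allows the worst case of Theorem 1 to recur in every marked interval, and we do not know whether this can happen. In particular, it remains open whether the worst case of Dantzig's rule on (16) is closer to $m^2$ or to $m^3$.

## REFERENCES

1. Amenta, N. and Ziegler, G. M., "Deformed Products and Maximal Shadows of Polytopes," *Contemporary Mathematics*, 223 (1999), 57-90.

2. Avis, D. and Chvátal, V., "Notes on Bland's Pivoting Rule," *Mathematical Programming Study*, 8 (1978), 24-34.

3. Black, A. E. and Steiner, R., "Finding Short Paths on Simple Polytopes," arXiv:2603.05482, 2026.

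4. Blanchard, M., De Loera, J. A. and Louveaux, Q., "On the Length of Monotone Paths in Polyhedra," arXiv:2001.09575, 2020.

5. Dyer, M. E., "An O(n) Algorithm for the Multiple-Choice Knapsack Linear Program," *Mathematical Programming*, 29 (1984), 57-63.

6. Friedmann, O., Hansen, T. D. and Zwick, U., "Subexponential Lower Bounds for Randomized Pivoting Rules for the Simplex Algorithm," *Proceedings of the 43rd ACM Symposium on Theory of Computing*, 2011, 283-292.

7. Gärtner, B., Solymosi, J., Tschirschnitz, F., Valtr, P. and Welzl, E., "One Line and n Points," *Random Structures and Algorithms*, 23 (2003), 453-471.

8. Glover, F. and Klingman, D., "An O(n(log n + log m)) Algorithm for LP Knapsacks with GUB Constraints," Research Report CCS 273, Center for Cybernetic Studies, The University of Texas at Austin, May 1978. See also *Mathematical Programming*, 17 (1979), 345-361.

9. Kitahara, T. and Mizuno, S., "A Bound for the Number of Different Basic Solutions Generated by the Simplex Method," *Mathematical Programming*, 137 (2013), 579-586.

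10. Klee, V. and Minty, G. J., "How Good Is the Simplex Algorithm?" in *Inequalities III*, Academic Press, 1972, 159-175.

11. Radzik, T., "Fractional Combinatorial Optimization," in *Handbook of Combinatorial Optimization*, Vol. 1, Kluwer, 1998, 429-478.

12. Ye, Y., "The Simplex and Policy-Iteration Methods Are Strongly Polynomial for the Markov Decision Problem with a Fixed Discount Rate," *Mathematics of Operations Research*, 36 (2011), 593-603.

13. Zemel, E., "An O(n) Algorithm for the Linear Multiple Choice Knapsack Problem and Related Problems," *Information Processing Letters*, 18 (1984), 123-128.
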